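# Parametric rates and sharp thresholds for fixed-horizon density estimation from dependent data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the density of $Y_1+\dots+Y_\tau$ from one trajectory of length $N$, under squared $L_2$ loss, when the dynamics are Markov and nonparametric. For a series in $[0,1]^d$ with a positive $\alpha$-Hölder transition density, the minimax risk has the parametric order $1/N$ if $\tau\ge3$ and $\alpha>d/(2(\tau-1))$. It is polynomially larger if $\tau\le2$ or if $\alpha$ is below this threshold. For increments driven by an observed Markov state, we determine the minimax exponent for all smoothness indices, all dimensions and all $\tau\ge2$, without moment conditions. The upper bounds are attained adaptively by a corrected empirical characteristic function, and by a positive Gaussian–Laplace mixture trained against it. We also give explicit rates for the pseudo-law of the stationary bootstrap.

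## 1 Introduction

Data are often recorded more frequently than decisions are taken. One then observes dependent increments $Y_1,\dots,Y_N$ but needs the density $g$ of their sum over $\tau$ periods. Dang and Entoma [3] estimate $g$ by generating bootstrap pseudo-samples and training a positive mixture against their empirical characteristic function (CF). Their error bound contains a discrepancy between the pseudo-law and the true law, whose rate they leave open. Behind this lies a more basic question: how accurately does a history of length $N$ determine $g$?

Earlier work falls into two groups. The first estimates the stationary and transition densities of a general Markov chain, at nonparametric rates that deteriorate with the dimension [8, 15]. The second obtains root-$N$ rates from convolution structure. This is known for sums of independent observations [2, 5, 6], for linear processes with independent innovations [16], and for discounted returns of finite-state models with a simulator [17]. To our knowledge, neither a root-$N$ result nor a minimax rate is known for $g$ when the dependence is itself an unknown function on a continuous state space.

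Write $\mathcal R_N$ for the minimax squared $L_2$ risk. Our results are the following.

- **A sharp threshold for Markov series.** If $\tau\ge3$ and $\alpha>d/(2(\tau-1))$, then $\mathcal R_N\asymp N^{-1}$. If $\tau\le2$ or $\alpha<d/(2(\tau-1))$, the risk is larger by a power of $N$. A long enough horizon therefore removes the curse of dimensionality from the rate. For twelve scalar increments, any $\alpha>1/22$ suffices.

- **The minimax exponent for state-driven increments.** Suppose the increments are driven by an observed $m$-dimensional state, with smoothness $\alpha$ in the state and $\beta$ in the increment. For $\tau\ge2$, up to logarithmic factors,
$$
\mathcal R_N\approx N^{-1+\kappa},\qquad 
\kappa=\min\Big\{\Big(\frac1\tau-\frac{2\alpha}m\Big)_+,\ \frac{d}{\tau(2\beta+d)}\Big\}.
$$
There is no logarithmic factor when $\alpha>m/(2\tau)$.

- **An adaptive estimator.** It uses only an upper bound on $\alpha$. Above the threshold it satisfies a central limit theorem in $L_2$. Its risk bounds pass to a Fourier-trained positive mixture.

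- **The accuracy of pseudo-sampling.** We bound the discrepancy in [3] for the stationary bootstrap. We also show that, in the state-driven model, no procedure using only the increments attains the rate $1/N$.

Several tools are borrowed. Product-form bias corrections fitted on separate folds come from semiparametric theory [10, 13]. Our threshold at the shortest admissible horizon agrees with the threshold $m/4$ for bilinear functionals, whose lower bound also uses random signs on small cubes [14]. Our regression weights adapt the online decorrelation of [4], and the bandwidth rule is of Lepski type [9]. The lower bounds use information percolation [1, 12]. The new mechanism in the upper bound is that one correction per transition leaves a bias that is both small and sparse in frequency.

Section 2 describes the method and Section 3 analyzes its error. Section 4 proves the lower bounds, Section 5 treats pseudo-sampling, and Section 6 concludes.

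## 2 A sequentially corrected Fourier method

### 2.1 Data-driven setting

We observe $(Z_t,Y_t)_{1\le t\le N}$, with states $Z_t\in[0,1]^m$ and increments $Y_t\in\mathbb R^d$. For a frequency $\eta$, write $e(y)=\exp(\mathrm i\eta\cdot y)$. The target $g$ has CF
$$G(\eta)=\mathbb E\,e(Y_1+\dots+Y_\tau).$$
We usually suppress $\eta$. The $C^\alpha$ norm controls the derivatives of order less than $\alpha$, together with the Hölder seminorms of exponent $\alpha+1-\lceil\alpha\rceil$ of the highest ones.

**Assumption 2.1 (Modelling assumptions).** Fix $\alpha,\beta>0$ and $B\ge2$. The process is stationary, and the law of $(Z_t,Y_t)$ given the past depends only on $Z_{t-1}$. The chain $Z$ has a transition density $p$ with $B^{-1}\le p\le B$ and $\|p\|_{C^\alpha}\le B$. We consider two models.

- **(M) Markov series.** Here $m=d$ and $Z_t=Y_t$.
- **(S) State-driven increments.** Given $Z_{t-1}=z$, the pair $(Z_t,Y_t)$ has a density $f(z,z',y)$, with $\int f\,dy=p$. The map $(z,z')\mapsto f(z,z',\cdot)\in L_2(\mathbb R^d)$ has $C^\alpha$ norm at most $B$. Each $f(z,z',\cdot)$ has Sobolev $H^\beta$ norm at most $B$.

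In either model, $\mathcal R_N=\inf_{\widehat g}\sup\mathbb E\|\widehat g-g\|_2^2$, with the supremum over the model. The following notation lets us treat both together.

| Model | $q$ | $t_0$ | $s$ | $e_0(z)$ |
|---|---|---|---|---|
| (M) | $\tau-1$ | $2$ | $\lceil\tau/2\rceil$ | $e(z)$ |
| (S) | $\tau$ | $1$ | $\tau$ | $1$ |

Unless stated otherwise, $q\ge2$, so that $s\ge2$. Put
$$
\vartheta=\frac{2\alpha q}{m},\qquad
\kappa=\begin{cases}(1-\vartheta)_+/s&\text{in (M)},\\[2pt]
\min\big\{(1-\vartheta)_+/\tau,\ d/(\tau(2\beta+d))\big\}&\text{in (S)}.\end{cases}
$$
Throughout, $L=\log N$ and $N$ is large. Constants $c,C>0$ depend only on $\alpha,\beta,B,d,m,\tau$ and the polynomial degree chosen below.

Let $\pi$ be the stationary density of $Z$, and define
$$
Ku(z)=\mathbb E[e(Y_1)u(Z_1)\mid Z_0=z],\qquad b=K1,\qquad a(z)=\mathbb E[e(Y_1)\mid Z_{t_0}=z].
$$
The kernel of $K$ is bounded by $B$. Conditioning on $Z_{t_0}$ gives
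$$G=\int\pi\,e_0\,a\,K^{q-1}1\,dz.\tag{2.1}$$

**Remark 2.1 (Consequences of Assumption 2.1).** Since $\pi=\int\pi(z)p(z,\cdot)\,dz$, we have $B^{-1}\le\pi\le B$ and $\|\pi\|_{C^\alpha}\le C$. The density $p^*(z,y)$ of $Y_1$ given $Z_{t_0}=z$ is
$$
\frac{\pi(y)p(y,z)}{\pi(z)}\ \text{ in (M)},\qquad \frac{\int\pi(z_0)f(z_0,z,y)\,dz_0}{\pi(z)}\ \text{ in (S)}.
$$
By Plancherel's theorem, $a$ and $b$ therefore have bounded $C^\alpha$ norms as maps from $[0,1]^m$ to $L_2(d\eta)$.

In (M) we set $\beta=\min(\alpha,1/2)/2$. The zero extension of a $C^\alpha$ function on the cube has $L_2$ modulus of continuity $O(|x|^{\min(\alpha,1/2)})$, so it lies in $H^\beta$. By (2.1), $|G|\le C\|a\|_2\|b\|_2$. Hence, in both models,
$$
\sup_z\int(1+|\eta|^{2\beta})\big(|a(z)|^2+|b(z)|^2\big)d\eta\le C,\qquad
\int(1+|\eta|^{2\beta})|G|\,d\eta\le C.\tag{2.2}
$$

### 2.2 Description

**Windows and folds.** A window is $W=(Z_t,Y_t)_{1\le t\le\tau}$ or a shift of it by a multiple of $2\tau$. Let $\mu$ be its law. Form $q+1$ folds, each of $n=\lfloor N/(2\tau(q+1))\rfloor$ consecutive windows. The first $q$ are labelled $*,t_0,\dots,\tau-1$. The last is the averaging fold.

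**A smoother with predictable weights.** Fix an integer $\bar\alpha\ge\alpha$. For dyadic $h$, divide $[0,1]^m$ into $k=h^{-m}$ cubes. Let the vector $\Psi(z)$ list a real $L_2(dz)$-orthonormal basis of the piecewise polynomials of degree less than $\bar\alpha$, each element supported on one cube. Given regressors $z_1,\dots,z_n$, put $\gamma=L^2/N$, $D_0=I$ and
$$
D_i=\big(I-\gamma\Psi(z_i)\Psi(z_i)^\top\big)D_{i-1},\qquad
w_i(z)=\gamma\,\Psi(z_i)^\top D_{i-1}\Psi(z).
$$
The *fit* of responses $o_1,\dots,o_n$ is $\sum_iw_i(\cdot)o_i$. The weight $w_i$ depends only on $z_1,\dots,z_i$.

**Bandwidths.** Let $h_1>\dots>h_{J-1}$ be the dyadic numbers for which $k_j=h_j^{-m}$ lies in $[\exp\sqrt L,\,N/L^3]$. Put
$$k_J=N,\qquad\lambda_j=L^{3\tau+2}\sqrt{k_j}/N,\qquad \eta'=\exp(L^{3/2}).$$
If $\beta$ is known, one may instead take $\eta'=N^{1/\beta}$.

**Algorithm 2.1 (Corrected empirical CF).** For each $|\eta|\le\eta'$, perform steps 1–3 with every bandwidth $h_j$, and then steps 4–5.

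1. On fold $*$, read in reverse time order, fit $e(Y_1)$ on $Z_{t_0}$. Call the fit $\widehat a$.
2. Put $R_\tau=1$. For $t=\tau-1,\dots,t_0$, fit $e(Y_{t+1})R_{t+1}(W)$ on $Z_t$, using fold $t$ in time order. Call the fit $\widehat b_t$ and set
$$R_t(W)=e(Y_{t+1})R_{t+1}(W)-\widehat b_t(Z_t).$$
3. Let $\widehat G_j$ be the mean, over the averaging fold, of
$$\Phi(W)=e(Y_1+\dots+Y_\tau)-\big(e(Y_1)-\widehat a(Z_{t_0})\big)\,e_0(Z_{t_0})\,R_{t_0}(W).$$
4. Let $\widehat G_J$ be the mean of $e(Y_1+\dots+Y_\tau)$ over the same fold.
5. Put $x_0=0$. For $j=1,\dots,J$, let $x_j$ be the point nearest to $x_{j-1}$ in the square $\widehat G_j+[-\lambda_j,\lambda_j]+\mathrm i[-\lambda_j,\lambda_j]$. Return $\widetilde G(\eta)=x_J$.

Set $\widetilde G=0$ for $|\eta|>\eta'$. The estimator $\widetilde g$ is the inverse Fourier transform of $\widetilde G$. It is real because every step commutes with conjugation.

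## 3 Error analysis

We begin with the mixing properties that we use. Given the history up to time $-1$, the density of $Z_0$ is within a factor $B^2$ of $\pi$. Hence the joint law of that history and of the process from time $1$ onwards is within a factor $B^2$ of the product law. This has three consequences.

First, the joint law of the folds is at most $B^{2q}$ times the product of their laws. When bounding the expectation of a nonnegative quantity, we may therefore treat the folds as independent, and we do so.

Second, given all earlier windows, or given all later ones, each state in a window has a density with values in $[B^{-3},B^3]$.

Third, the windows form a Markov chain with kernel $\mathsf P=B^{-2}\mu+(1-B^{-2})\mathsf P'$, where the Markov kernel $\mathsf P'$ preserves $\mu$. So $\mathsf P$ contracts centred functions by a factor $1-B^{-2}$ in $L_2(\mu)$ and in $L_\infty$. Let $\mathbb GF$ be the mean of $F-\mu F$ over the averaging fold. Then
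$$
\mathbb E|\mathbb GF|^2\le\frac{C\mu|F|^2}N,\qquad
\mathbb P\Big(|\mathbb GF|>\frac{L\|F\|_\infty}{\sqrt N}\Big)\le C\exp(-cL^2).\tag{3.1}
$$
The first bound follows by summing covariances. The second is Azuma's inequality for the martingale built from the bounded function $\sum_{j\ge0}\mathsf P^j(F-\mu F)$.

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C\exp(-cL^2)$, uniformly in $\eta$. An intersection of $N^C$ such events also holds w.o.p.

### 3.1 Smoothing error in the Fourier domain

For a given fold and bandwidth, write $AF=\sum_iw_i(\cdot)F(z_i)$.

**Lemma 3.1 (Smoother).**

(a) For every $u\in L_2$ and all regressors, $\sum_i|\int uw_i|^2\le\gamma\|u\|_2^2$.

(b) There is an event $\Omega$, determined by the regressors and holding w.o.p., on which every smoother in Algorithm 2.1 satisfies
$$\sup_z\sum_i|w_i(z)|\le CL,\qquad \sup_z\|(I-A)F(z)\|\le CLh^\alpha\|F\|_{C^\alpha}$$
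for every function $F$ with values in a Hilbert space.

The proof is in Appendix A.

Fix a bandwidth $h$, and let $A_*$ and $A_t$ be the smoothers of the corresponding folds. Define
$$
T_t=(I-A_t)K,\qquad \bar r_t=T_t\cdots T_{\tau-1}1,\qquad \bar a=(I-A_*)a,\qquad U=\int\pi e_0\,\bar a\,\bar r_{t_0}\,dz,
$$
with $\bar r_\tau=1$. On $\Omega$, the kernel of $T_t$ is bounded by $CL$. Comparison with (2.1) shows that $U$ is the part of $G$ that every smoother fails to resolve.

**Lemma 3.2 (Sparsity of the unresolved part).** On $\Omega$,
$$\sup_z\int\big(|\bar a(z)|^2+|\bar r_{\tau-1}(z)|^2\big)d\eta\le CL^2h^{2\alpha},\tag{3.2}$$
$$\int|U|^{2/s}d\eta\le C(Lh^\alpha)^{2q/s}.\tag{3.3}$$
In model (S), also
$$\int|\eta|^{2\beta}|U|^{2/\tau}d\eta\le CL^2.\tag{3.4}$$

*Proof.* Bound (3.2) is Lemma 3.1(b) applied to $a$ and $b$.

In (S), we have
$$|U|\le B\|\bar a\|_2\prod_{t=1}^{\tau-1}\|T_t\|_{\rm HS},$$
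where HS denotes the Hilbert–Schmidt norm. By Lemma 3.1(b) and Plancherel's theorem, the square of each of these $\tau$ norms has $d\eta$-integral at most $CL^2h^{2\alpha}$. Its integral against $|\eta|^{2\beta}d\eta$ is at most $CL^2$, by the Sobolev bounds and $\sum_i|w_i|\le CL$. Hölder's inequality gives (3.3) and (3.4).

In (M), we have
$$U=\int_{[0,1]^{d\tau}} e(y_1+\dots+y_\tau)\prod_{t=1}^{\tau-1}\mathsf k_t(y_t,y_{t+1})\,dy,$$
where
$$\mathsf k_1(y,y')=\pi(y')\,[(I-A_*)p^*(\cdot,y)](y'),\qquad \mathsf k_t(y,y')=[(I-A_t)p(\cdot,y')](y)\quad(t\ge2).$$
These kernels do not depend on $\eta$ and are bounded by $CLh^\alpha$.

Put $\mathsf k_0=\mathsf k_\tau=1$. For each of the $s$ odd indices $t\le\tau$, let $F_t(\eta;y_{t-1},y_{t+1})$ be the Fourier transform of $\mathsf k_{t-1}\mathsf k_t$ in $y_t\in[0,1]^d$. Each of $\mathsf k_1,\dots,\mathsf k_{\tau-1}$ is used exactly once. Composing the kernels $|F_t|$ over the even variables, and then using Plancherel's theorem, gives
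$$|U|\le\prod_{t\text{ odd}}\|F_t(\eta;\cdot)\|_2,\qquad \prod_{t\text{ odd}}\int\|F_t(\eta;\cdot)\|_2^2\,d\eta\le C(Lh^\alpha)^{2q}.$$
Hölder's inequality gives (3.3). ∎

### 3.2 Sampling error

Let $\Phi^0$ be the function $\Phi$ with $\widehat a$ replaced by $a$, with $\widehat b_{\tau-1}$ replaced by $b$, and with the other $\widehat b_t$ replaced by zero. Explicitly,
$$
\Phi^0=e(Y_2+\dots+Y_{\tau-1})\Big[e(Y_1+Y_\tau)-\big(e(Y_1)-a(Z_{t_0})\big)\big(e(Y_\tau)-b(Z_{\tau-1})\big)\Big].
$$
Thus $|\Phi^0|\le2|a(Z_{t_0})|+|b(Z_{\tau-1})|$. Put $\zeta=\mathbb G\Phi^0$. By (2.2) and (3.1),
$$\int\mu|\Phi^0|^2d\eta\le C,\qquad \mathbb E\int|\zeta|^2d\eta\le C/N.\tag{3.5}$$
So the variance of $\zeta$ is integrable over all frequencies, unlike that of an ordinary empirical CF.

Write $U_j$ for $U$ at bandwidth $h_j$, and put $U_J=0$.

**Lemma 3.3 (Error at each bandwidth).** There are random functions $\mathcal E_j(\eta)\ge0$, with $\mathcal E_J=0$ and
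$$\mathbb E\Big[1_\Omega\int\mathcal E_j^2\,d\eta\Big]\le CL^Ch_j^{2\alpha}/N\qquad(j<J),$$
such that for each $\eta$, w.o.p.,
$$|\widehat G_j-G-\zeta|\le|U_j|+\mathcal E_j+\lambda_j\qquad(1\le j\le J).$$

*Proof.* The case $j=J$ follows from (3.1). Fix $j<J$ and drop this index.

*Step 1: an exact expansion.* With the fitted functions held fixed, let $r_t(z)=\mathbb E_\mu[R_t\mid Z_t=z]$. The Markov property gives $r_t=Kr_{t+1}-\widehat b_t$. Define the regression errors $\xi_*$ and $\xi_t$ by
$$\widehat a=A_*a+\xi_*,\qquad \widehat b_t=A_tKr_{t+1}+\xi_t.$$
Then $r_t=T_tr_{t+1}-\xi_t$, and so
$$r_t-\bar r_t=-\sum_{t'=t}^{\tau-1}T_t\cdots T_{t'-1}\xi_{t'}.\tag{3.6}$$
Given $Z_{t_0}$, the variables $Y_1$ and $R_{t_0}$ are independent under $\mu$. Hence $\mu\Phi=G-\int\pi e_0(\bar a-\xi_*)r_{t_0}$, and
$$
\widehat G-G=\mathbb G\Phi-U+\int\pi e_0\,\xi_*\,r_{t_0}+\sum_{t=t_0}^{\tau-1}\int\pi e_0\,\bar a\;T_{t_0}\cdots T_{t-1}\xi_t.\tag{3.7}
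$$

*Step 2: the regression errors.* Condition on all folds other than fold $t$, which fixes the function $R_{t+1}$. Then $\xi_t=\sum_iw_i\varepsilon_i$ with $|\varepsilon_i|\le2\|R_{t+1}\|_\infty$. Given the earlier windows of the fold and the regressor $z_i$, the weight $w_i$ is known and $\varepsilon_i$ has mean zero.

The same holds for $\xi_*$ in reverse time, with $|\varepsilon_i|\le2$, because $Y_1$ is independent of all later windows given $Z_{t_0}$.

On $\Omega$, induction gives $\|R_t\|_\infty\le CL^{\tau-t}$. Lemma 3.1(a) bounds the sum of the squared martingale coefficients surely. Azuma's inequality therefore shows that, if $\xi$ is the error of one fold and $u$ is determined by the other folds, then w.o.p.
$$\Big|\int u\,\xi\Big|\le CL^{\tau+1}\|u\|_2/\sqrt N.\tag{3.8}$$
Apply (3.8) to every element of $\Psi$. At each point only $O(1)$ elements are nonzero, and they have size $O(\sqrt k)$. Together with (3.6), this gives w.o.p.
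$$\|\xi\|_\infty\le CL^{\tau+1}\sqrt{k/N},\qquad\|r_t-\bar r_t\|_\infty\le CL^{2\tau}\sqrt{k/N}.\tag{3.9}$$

Bound (3.8) also applies to each integral in (3.7). Indeed, $r_{t_0}$ does not involve fold $*$, while $\bar a$ and $T_{t_0},\dots,T_{t-1}$ do not involve fold $t$. Since $\|\bar r_{t_0}\|_2\le CL^\tau\|\bar r_{\tau-1}\|_2$, these integrals total at most
$$CL^{2\tau+1}N^{-1/2}\big(\|\bar a\|_2+\|\bar r_{\tau-1}\|_2\big)+CL^{3\tau+1}\sqrt k/N.\tag{3.10}$$

*Step 3: the averaging error.* Let $\bar\Phi$ be the function $\Phi$ with $\widehat a$ replaced by $A_*a$ and each $\widehat b_t$ replaced by $A_tK\bar r_{t+1}$. Changing $\widehat b_t$ changes $R_{t_0}$ by at most the size of the change at $Z_t$. So (3.9) gives $\|\Phi-\bar\Phi\|_\infty\le CL^{2\tau+2}\sqrt{k/N}$. By (3.1), w.o.p.,
$$|\mathbb G(\Phi-\bar\Phi)|\le CL^{2\tau+3}\sqrt k/N.\tag{3.11}$$

To compare $\bar\Phi$ with $\Phi^0$, note that $a-A_*a=\bar a$ and $b-A_{\tau-1}K1=\bar r_{\tau-1}$. For $t<\tau-1$ we have $\|A_tK\bar r_{t+1}\|_\infty\le CL^\tau\|\bar r_{\tau-1}\|_2$. Thus, on $\Omega$,
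$$|\bar\Phi-\Phi^0|\le CL^C\big(|\bar a(Z_{t_0})|+|\bar r_{\tau-1}(Z_{\tau-1})|+\|\bar r_{\tau-1}\|_2\big).$$

Let $\mathcal E$ be $|\mathbb G(\bar\Phi-\Phi^0)|$ plus the first term of (3.10). Its moment bound follows from (3.1) and (3.2). The second term of (3.10) and the bound (3.11) sum to at most $\lambda$. ∎

### 3.3 Main density-error bound

**Theorem 3.1 (Upper bound).** In either model, with $q\ge2$,
$$
\sup\mathbb E\|\widetilde g-g\|_2^2\le
\begin{cases}C/N&\text{if }\vartheta>1,\\ CL^CN^{-1+\kappa}&\text{if }\vartheta\le1.\end{cases}
$$
If $\vartheta>1$, then under each fixed law $\sqrt N(\widetilde g-g)$ converges in distribution in $L_2(\mathbb R^d)$ to a centred Gaussian element.

*Proof.* We estimate $\mathbb E\int|\widetilde G-G-\zeta|^2d\eta$.

*Step 1: bandwidth selection.* Fix $|\eta|\le\eta'$, and work on the intersection of $\Omega$ with the event of Lemma 3.3. Put $U_0=G+\zeta$ and $\delta_j=|\operatorname{Re}(x_j-U_0)|$, so that $\delta_0\le|U_0|$.

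The distance from $\operatorname{Re}U_0$ to the interval with centre $\operatorname{Re}\widehat G_j$ and radius $\lambda_j$ is at most $|U_j|+\mathcal E_j$. Since $\operatorname{Re}x_j$ is the projection of $\operatorname{Re}x_{j-1}$ onto that interval,
$$\delta_j\le\max\{\delta_{j-1},\,|U_j|+\mathcal E_j\}\qquad\text{and}\qquad\delta_j\le|U_j|+\mathcal E_j+2\lambda_j.$$
Let $j^*$ be the largest $j\in\{0,\dots,J-1\}$ with $|U_j|>\lambda_{j+1}$. Use the second inequality at $j^*+1$ and the first one afterwards. If there is no such index, use the first throughout. Treating imaginary parts in the same way, we obtain
$$|\widetilde G-G-\zeta|^2\le C\sum_{j=1}^{J-1}\mathcal E_j^2+C\sum_{j=0}^{J-1}\min(|U_j|,\lambda_{j+1})^2.\tag{3.12}$$

*Step 2: terms of order at most $1/N$.* The quantities $\widetilde G$, $G$ and $\zeta$ are always bounded. The exceptional events therefore contribute at most $C(\eta')^d\exp(-cL^2)=o(1/N)$. Since $J\le CL$ and $k_j\ge\exp\sqrt L$, the terms $\mathcal E_j$ also contribute $o(1/N)$.

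Next, $\lambda_1=N^{-1+o(1)}$. Splitting the integral at $|\eta|=N^{1/(2d)}$ and using (2.2) gives
$$\int\min(|G|,\lambda_1)^2d\eta\le C\lambda_1^2\sqrt N+C\lambda_1N^{-\beta/d}=o(1/N).$$
Also $\int_{|\eta|>\eta'}|G|^2=o(1/N)$ by (2.2). The rest of the term $j=0$ and of the region $|\eta|>\eta'$ contributes at most
$$\frac CN\int\min\big(\mu|\Phi^0|^2,\,N\lambda_1^2\big)d\eta+\frac CN\int_{|\eta|>\eta'}\mu|\Phi^0|^2d\eta.$$
By (3.5), this is $O(1/N)$ uniformly over the model. For each fixed law it is $o(1/N)$, by dominated convergence.

*Step 3: the unresolved terms.* For $1\le j<J$ we have $\lambda_{j+1}^2\le CL^Ck_j/N^2$. By (3.3) and $s\ge2$,
$$
\begin{aligned}
\int\min(|U_j|,\lambda_{j+1})^2d\eta&\le\lambda_{j+1}^{2-2/s}\int|U_j|^{2/s}d\eta\\
&\le\frac{CL^C}N\Big(\frac{k_j}N\Big)^{1-2/s}k_j^{(1-\vartheta)/s}\le\frac{CL^C}N\,k_j^{(1-\vartheta)/s}.
\end{aligned}
$$
The sum over $j$ is $o(1/N)$ if $\vartheta>1$. Otherwise it is at most $CL^CN^{-1+(1-\vartheta)/s}$.

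In (S) there is a second bound. We have $\lambda_{j+1}\le L^CN^{-1/2}$. Splitting at $|\eta|=\varrho$ and using (3.4) bounds the same integral by
$$CL^C\big(N^{-1}\varrho^d+N^{-1+1/\tau}\varrho^{-2\beta}\big).$$
The choice $\varrho=N^{1/(\tau(2\beta+d))}$ gives the second exponent in $\kappa$. The risk bounds now follow from (3.5) and Plancherel's theorem.

*Step 4: the limit law.* If $\vartheta>1$, Steps 1–3 show that $\sqrt N\|\widetilde G-G-\zeta\|_2\to0$ in probability under each fixed law. The element $\sqrt N\zeta$ is a normalized sum of a square-integrable $L_2(d\eta)$-valued function of a uniformly ergodic chain. Its finite-dimensional projections are therefore asymptotically Gaussian. Applying the variance bound in (3.1) to the tail of an orthonormal expansion gives tightness. ∎

The estimator $\widetilde g$ need not be nonnegative. The mixture class of [3] repairs this. We use the integrated squared Fourier loss and impose no bounds on locations or scales.

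**Corollary 3.1 (Fourier-trained positive mixtures).** Put $\beta'=\min(\beta,1)$. Consider Gaussian–Laplace mixtures $\widehat g(\cdot;\theta)$ with $K_{\mathcal G}\ge N^{1+d/(2\beta')}$ Gaussian components and any number of Laplace components. Let $\widehat G(\cdot;\theta)$ be their CFs. If $\widehat\theta$ minimizes
$$\int_{\mathbb R^d}|\widetilde G(\eta)-\widehat G(\eta;\theta)|^2d\eta$$
to within $1/N$, then $\widehat g(\cdot;\widehat\theta)$ satisfies the risk bounds of Theorem 3.1.

*Proof.* Let $\varphi_\sigma$ be the centred isotropic Gaussian density of scale $\sigma=N^{-1/(2\beta')}$. By (2.2), $\|g-g*\varphi_\sigma\|_2^2\le C/N$. The average of $K_{\mathcal G}$ translates of $\varphi_\sigma$, centred at independent draws from $g$, has mean squared distance at most $C/(K_{\mathcal G}\sigma^d)\le C/N$ from $g*\varphi_\sigma$. Hence some mixture in the class is within $C/\sqrt N$ of $g$. The triangle inequality gives
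$$\|\widehat g(\cdot;\widehat\theta)-g\|_2\le2\|\widetilde g-g\|_2+C/\sqrt N.\qquad∎$$

## 4 Minimax lower bounds

Put $\kappa_-=\kappa$ in (S) and $\kappa_-=(1-\vartheta)_+/q$ in (M). We hide about $N^{\kappa_-}$ Fourier coefficients of $g$ behind random signs attached to cubes that are rarely revisited.

### 4.1 Information percolation

The next lemma is a form of the bounds in [1, 12]. Appendix B gives a direct proof.

**Lemma 4.1.** Give the vertices of a finite multigraph independent uniform signs $\sigma_v$, and mark two vertices $o,o'$. Each edge $\{v,v'\}$ carries an observation with density $1+\sigma_v\sigma_{v'}\chi$ relative to a probability measure $\nu$. The function $\chi$ and the measure $\nu$ may depend on the edge, and $|\chi|\le\delta\le1/2$. The observations are independent given the signs.

Let $\wp$ be the probability that $o$ and $o'$ are connected when edges are kept independently with probability $4\delta^2$. Then every guess of $\sigma_o\sigma_{o'}$ errs with probability at least $(1-\wp)^2/4$.

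### 4.2 Random transition densities

Assume $\kappa_->0$. Choose a dyadic $h$ with $N\le h^{-m}<2^mN$, and put
$$\rho=N^{-1/(2q)}/L,\qquad P=\lfloor N^{\kappa_-}\rfloor.$$
The definition of $\kappa_-$ gives
$$\rho\sqrt P\,h^{-\alpha}\le C/L,\qquad\text{and in (S) also}\qquad\rho\sqrt P\,P^{\beta/d}\le1/L.\tag{4.1}$$
Choose distinct $\omega_1,\dots,\omega_P\in2\pi\mathbb N^d$ with $P^{1/d}\le|\omega_l|\le CP^{1/d}$. Below, $Q$ ranges over the dyadic cubes of side $h$, with centres $x_Q$. All variables $\sigma^l_v$ are independent uniform signs, and $\epsilon_l=\sigma^l_o\sigma^l_{o'}$. In both models the perturbation is $\Delta=\sum_{l\le P}\Delta_l$.

**Model (S).** Fix a density $f_0$ with $\|f_0\|_{H^\beta}\le1$ whose CF $\varphi_0$ is supported in the unit ball. A wide dilate of a normalized squared band-limited Schwartz function will do. Fix orthonormal mean-zero functions $\psi_1,\dots,\psi_{\tau-1}\in C_c^\infty((-\frac12,\frac12)^m)$. Put $u_{l,0}=\sigma_o^l$, $u_{l,\tau}=\sigma_{o'}^l$ and
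$$u_{l,j}(z)=\sum_Q\sigma^l_{(j,Q)}\,\psi_j\Big(\frac{z-x_Q}h\Big)\qquad(0<j<\tau).$$
Define
$$f=f_0(y)(1+\Delta),\qquad\Delta_l(z,z',y)=\rho\cos(\omega_l\cdot y)\sum_{j=1}^\tau u_{l,j-1}(z)\,u_{l,j}(z').\tag{4.2}$$
We use the functionals $\Lambda_l(g)=\int G(\omega_l+\eta)\,\overline{\varphi_0(\eta)}^{\,\tau}d\eta$.

**Model (M).** Fix disjoint congruent dyadic cubes $I_1,\dots,I_\tau\subset[0,1]^d$, with centres $x_1,\dots,x_\tau$. Fix a smooth, even, nonnegative, nonzero function $\phi$ supported inside $I_1-x_1$. Fix an odd $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\int\psi^2=1$. Write
$$\phi_{l,t}(y)=\phi(y-x_t)\sin(\omega_l\cdot(y-x_t)),\qquad\psi_Q(y)=\psi((y-x_Q)/h).$$
Put $u_{l,1}=\sigma_o^l\phi_{l,1}$ and $v_{l,\tau}=\sigma_{o'}^l\phi_{l,\tau}$. For $1<t<\tau$, put
$$u_{l,t}=\sum_{Q\subset I_t}\sigma_Q^l\psi_Q,\qquad v_{l,t}=\sum_{Q\subset I_t}\sigma_Q^l\cos(\omega_l\cdot x_Q)\psi_Q.$$
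Define
$$p=1+\Delta,\qquad\Delta_l(y,y')=\rho\sum_{t=1}^{\tau-1}u_{l,t}(y)\,v_{l,t+1}(y').\tag{4.3}$$
We use the functionals $\Lambda_l(g)=\int_{[0,\tau]^d}g(x)\exp(\mathrm i\omega_l\cdot x)\,dx$.

In both models, $\|\Delta_l\|_\infty\le C\rho$. Whenever $\|\Delta\|_\infty<1$, the formulas define a transition density with $\pi=1$. By orthogonality,
$$\sum_l|\Lambda_l(u)|^2\le C\|u\|_2^2\qquad(u\in L_2(\mathbb R^d)).\tag{4.4}$$

**Lemma 4.2 (Admissibility and separation).** With probability $1-o(1)$, we have $\|\Delta\|_\infty\le1/4$ and Assumption 2.1 holds. Moreover, for each $l$, with probability $1-o(1)$ uniformly in $l$,
$$|\Lambda_l(g)-\Gamma_l'-\epsilon_l\rho^q\Gamma_l|\le\rho^q|\Gamma_l|/2.\tag{4.5}$$
Here $\Gamma_l$ is deterministic, $|\Gamma_l|\ge c$, and $\Gamma_l'$ depends only on signs with superscript other than $l$.

The proof is in Appendix C.

### 4.3 Main lower bound

**Theorem 4.1 (Lower bound).** In either model, with $q\ge2$,
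$$\mathcal R_N\ge c\max\{N^{-1},\ L^{-2q}N^{-1+\kappa_-}\}.$$
In (M) with $\tau\le2$, we have $\mathcal R_N\ge cN^{-2\alpha/(2\alpha+d)}$.

*Proof.* Suppose first that $\kappa_->0$, and fix $l$. Condition on all signs with superscript other than $l$, on the event $\|\Delta-\Delta_l\|_\infty\le1/3$. This event has probability $1-o(1)$ by Lemma 4.2. On it, the process is defined for all values of the remaining signs. We reveal a design whose law does not depend on the signs, and then apply Lemma 4.1.

*Step 1: the graph in (S).* Since $p=1$, the states $Z_0,\dots,Z_N$ are independent and uniform. Draw independent uniform labels $j_t\in\{1,\dots,\tau\}$, and generate $Y_t$ from the density
$$f_0(y)\big[1+(\Delta-\Delta_l)(Z_{t-1},Z_t,y)+\tau\rho\cos(\omega_l\cdot y)\,u_{l,j_t-1}(Z_{t-1})\,u_{l,j_t}(Z_t)\big].$$
Averaging over $j_t$ recovers (4.2). Reveal the states and the labels. Then $Y_t$ is an edge observation on the two signs that occur in $u_{l,j_t-1}(Z_{t-1})u_{l,j_t}(Z_t)$. Its reference measure has density $f_0(1+\Delta-\Delta_l)$, and $\delta\le C\rho$.

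*Step 2: the graph in (M).* Let $\iota$ be the map that reflects $I_1$, $I_\tau$ and each cube $Q$ outside them through its own centre. Each $\Delta_{l'}$ changes sign when $\iota$ is applied to either argument.

Encode $Y_t$ by a representative $\bar Y_t$ of its $\iota$-orbit and a sign $\varsigma_t$ recording whether $Y_t=\bar Y_t$. The likelihood is
$$\prod_{t<N}\big(1+O_t\,\Delta(\bar Y_t,\bar Y_{t+1})\big),\qquad O_t=\varsigma_t\varsigma_{t+1}.$$
Hence $(\bar Y_t)_t$ and $\varsigma_1$ have the same law as for independent uniform data. Reveal them. The $O_t$ are then independent, with means $\Delta(\bar Y_t,\bar Y_{t+1})$.

If $\bar Y_t\in I_j$ and $\bar Y_{t+1}\in I_{j+1}$ for some $j$, then $O_t$ is an edge observation with $\delta\le C\rho$. Its reference measure is the law on $\{\pm1\}$ with mean $(\Delta-\Delta_l)(\bar Y_t,\bar Y_{t+1})$. The other $O_t$ do not depend on the remaining signs.

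*Step 3: counting paths.* In both cases the graph has at most $N$ edges. Its vertices lie in layers $0,\dots,q$, with $o$ alone in the first and $o'$ alone in the last. Edges join consecutive layers.

Since $h^{-m}\ge N$, with probability $1-o(1)$ no cube corresponding to an inner vertex is visited more than $L$ times. All inner vertices then have degree at most $2L$. There are at most $N(2L)^{j-1}$ self-avoiding paths of length $j$ from $o$ to $o'$, and there are none for $j<q$. Therefore
$$\wp\le N\sum_{j\ge q}(CL\rho^2)^j\le CL^{-q}.$$
By Lemma 4.1, every guess of $\epsilon_l$ errs with probability at least $1/4-o(1)$.

*Step 4: from testing to estimation.* Given an estimator $\widehat g$, guess $\epsilon_l$ by choosing whichever of $\Gamma_l'\pm\rho^q\Gamma_l$ is nearer to $\Lambda_l(\widehat g)$. If the guess is wrong and (4.5) holds, then $|\Lambda_l(\widehat g-g)|\ge c\rho^q$. With probability at least $1/8$, this happens and the law satisfies Assumption 2.1. Summing over $l$ and using (4.4) gives
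$$\mathcal R_N\ge cP\rho^{2q}\ge cL^{-2q}N^{-1+\kappa_-}.$$

*Step 5: the remaining bounds.* Take independent increments with density $f_0(y)(1+x\cos(\omega\cdot y))$, where $\omega=2\pi(1,\dots,1)$. In (M), let $f_0$ be uniform on the cube. In (S), let the states be uniform and independent of everything else. The functional $\Lambda$ at frequency $\omega$ is a nonzero constant times $x^\tau$. For a small fixed $x>0$, the laws of the data at $x$ and $x+N^{-1/2}$ have bounded Kullback–Leibler divergence. Le Cam's two-point bound gives $\mathcal R_N\ge c/N$.

For $\tau=1$, model (M) contains ordinary density estimation, whose minimax rate is $N^{-2\alpha/(2\alpha+d)}$ [7]. For $\tau=2$, take $p(y,y')=u(y+y')$, where $u$ is a periodic density. The sums $Y_t+Y_{t+1}$ modulo $1$ are independent with density $u$. Together with the independent uniform variable $Y_1$, they determine the data. Since $u$ is the periodization of $g$, the same lower bound applies. ∎

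### 4.4 Discussion of the rates

Theorems 3.1 and 4.1 combine as follows.

**Corollary 4.1 (Minimax rates).**

(a) In (M), $\mathcal R_N\asymp1/N$ if $\tau\ge3$ and $\alpha>d/(2(\tau-1))$. If $\tau\le2$ or $\alpha<d/(2(\tau-1))$, then $N\mathcal R_N$ grows at least like a positive power of $N$. For $\tau=3$, the risk is $N^{-\min\{1,\,1/2+2\alpha/d\}}$ up to logarithmic factors.

(b) In (S) with $\tau\ge2$,
$$cL^{-2\tau}N^{-1+\kappa}\le\mathcal R_N\le CL^CN^{-1+\kappa},$$
and $\mathcal R_N\asymp1/N$ if $\alpha>m/(2\tau)$.

The threshold has a simple interpretation. A trajectory rarely revisits a cube of side $N^{-1/m}$, so structure at that scale cannot be learned from repeated visits. Each transition can carry such structure with amplitude $N^{-\alpha/m}$. A chain of $q$ transitions transmits amplitude $N^{-\alpha q/m}$ to $g$, and this is below $N^{-1/2}$ exactly when $\vartheta>1$.

## 5 Pseudo-samples from dependent data

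Let $G_N^\dagger$ be the CF, given the data, of the sum of $\tau$ consecutive terms of a stationary-bootstrap path [11] with mean block length $\ell\ge2$. The discrepancy $B^{(2)}_{P,N}$ of [3] is the average of $|G_N^\dagger-G|^2$ over the training frequencies.

**Proposition 5.1 (Pseudo-law discrepancy).** Under Assumption 2.1, for every $\eta$,
$$\mathbb E|G_N^\dagger(\eta)-G(\eta)|^2\le C(N^{-1}+\ell^{-2}).$$
If the increments are independent with CF $\varphi$, the left side is at least $c(1-|\varphi(\eta)|^2)^\tau/N$.

*Proof.* With probability at least $1-\tau/\ell$, the $\tau$ resampled terms come from one block. They then form a uniformly chosen circular window. So $G_N^\dagger$ is within $C(\ell^{-1}+N^{-1})$ of the empirical CF of all $N-\tau+1$ overlapping window sums. Splitting these into $2\tau$ residue classes and using (3.1) proves the upper bound.

For the lower bound, note that $G_N^\dagger$ is a deterministic convex combination of products $\prod_{j=1}^\tau e(Y_{t_j})$. The variables
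$$V_t=\prod_{j=1}^\tau\big(e(Y_{t+j})-\varphi\big),\qquad0\le t\le N-\tau,$$
are centred and orthogonal, with $\mathbb E|V_t|^2=(1-|\varphi|^2)^\tau$. The inner product of $\prod_je(Y_{t_j})$ with $V_t$ equals $\mathbb E|V_t|^2$ if $(t_j)$ is a permutation of $(t+1,\dots,t+\tau)$, and is zero otherwise. These permutations have total weight at least $2^{1-\tau}/N$. Bessel's inequality finishes the proof. ∎

For independent increments with a density, the expected discrepancy integrated over a large window $[-\eta',\eta']^d$ is thus at least $c(\eta')^d/N$, for every $\ell\ge2$. In model (S), no subsequent training step can restore the parametric rate.

**Proposition 5.2 (Increments alone do not suffice).** In (S) with $\tau\ge2$, let $\kappa_0=1/\big(4\tau(1+\alpha/m+\beta/d)\big)$. Every estimator that uses only $Y_1,\dots,Y_N$ and independent randomness has maximal risk at least $cN^{-1+\kappa_0}$.

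*Proof.* Use (4.2) with $\rho=N^{-1/(2\tau)}$, $P=\lfloor N^{\kappa_0}\rfloor$, $u_{l,0}=\epsilon_l$ and $u_{l,\tau}=1$. For the other $u_{l,j}$, take distinct nonconstant elements of the real trigonometric basis, with frequencies at most $CP^{1/m}$. Since $\rho P^{1+\alpha/m+\beta/d}\to0$, Assumption 2.1 holds for all signs. The computation in Appendix C gives $\Lambda_l(g)=\epsilon_l\rho^\tau\Gamma_l$ with $\Gamma_l\ge c$.

Expand the likelihood and integrate out the states. By orthonormality, only products of complete runs $(l,1),\dots,(l,\tau)$ at consecutive times survive. The density $\mathcal L_t$ of $(Y_1,\dots,Y_t)$ relative to $f_0^{\otimes t}$ therefore equals $1$ for $t<\tau$. For $t\ge\tau$ it satisfies
$$\mathcal L_t=\mathcal L_{t-1}+F_t\mathcal L_{t-\tau},\qquad F_t=\rho^\tau\sum_l\epsilon_l\prod_{j=0}^{\tau-1}\cos(\omega_l\cdot Y_{t-j}).$$
The conditional density ratios $\varrho_t=\mathcal L_t/\mathcal L_{t-1}$ obey
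$$\varrho_t=1+F_t/(\varrho_{t-1}\cdots\varrho_{t-\tau+1}).$$
Since $\sup_t|F_t|\le P\rho^\tau\to0$, induction shows that they lie in $[1/2,2]$, and that flipping one $\epsilon_l$ changes each of them by at most $C\rho^\tau$.

By the chain rule, the corresponding Kullback–Leibler divergence is at most $CN\rho^{2\tau}=C$. Every guess of $\epsilon_l$ therefore errs with probability at least $c$. By (4.4), the maximal risk is at least $cP\rho^{2\tau}=cP/N$. ∎

## 6 Conclusion and future work

A fixed-horizon density can be estimated at the parametric rate even when the dependence is unknown and rough. We located the smoothness threshold for this in two Markov models, and found the minimax exponent throughout the state-driven model. The upper bounds are reached by Fourier training of a positive mixture, once the bootstrap pseudo-CF is replaced by a corrected empirical CF.

Some questions remain open. For Markov series with $\tau\ge4$ and $\vartheta<1$, we show only that the growth exponent of $N\mathcal R_N$ lies between $(1-\vartheta)/(\tau-1)$ and $(1-\vartheta)/\lceil\tau/2\rceil$. In both models the logarithmic factors are undetermined when $\vartheta\le1$. Our tuning constants were chosen for the proofs, and finite-sample performance has not been studied. Higher-order chains and horizons growing with $N$ require further arguments.

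## Appendix A. Proof of Lemma 3.1

Write $\Psi_i=\Psi(z_i)$. Since $|\Psi|^2\le Ck$ and $k\le N/L^3$, we have $\gamma|\Psi_i|^2\le1$. Hence, for every vector $v$,
$$|D_iv|^2\le|D_{i-1}v|^2-\gamma|\Psi_i^\top D_{i-1}v|^2.\tag{A.1}$$
Summing over $i$ gives $\sum_i|\gamma\Psi_i^\top D_{i-1}v|^2\le\gamma|v|^2$. The choice $v=\int u\Psi$ proves (a). The choice $v=\Psi(z)$ gives $\sum_iw_i(z)^2\le C\gamma k$.

Given $z_1,\dots,z_{i-1}$, the density of $z_i$ takes values in $[B^{-3},B^3]$. By (A.1), the lower bound gives
$$\mathbb E|D_nv|^2\le(1-\gamma B^{-3})^n|v|^2.$$
Summing over a basis and using Markov's inequality shows that $\|D_n\|\le\exp(-cL^2)$ w.o.p. The upper bound shows that the number of regressors in a cube is dominated by a binomial variable with mean $B^3n/k\ge cL^3$. So w.o.p. every cube contains at most $Cn/k$ regressors. Let $\Omega$ be the intersection of these events over all folds and bandwidths.

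The matrices $D_i$ are block diagonal, so $w_i(z)=0$ unless $z_i$ and $z$ lie in the same cube. On $\Omega$, the Cauchy–Schwarz inequality gives
$$\sum_i|w_i(z)|\le C(n/k)^{1/2}(\gamma k)^{1/2}\le CL.$$

Finally, telescoping gives $\sum_iw_i(z)\Psi_i=(I-D_n)\Psi(z)$, that is, $(I-A)\Psi=D_n\Psi$. Let $\|F\|_{C^\alpha}\le1$, and let $F_h$ be its piecewise Taylor polynomial. Then $\sup_z\|F-F_h\|\le Ch^\alpha$, and
$$\|(I-A)F(z)\|\le CLh^\alpha+C\sqrt k\,\|D_n\|\le CLh^\alpha.\qquad∎$$

## Appendix B. Proof of Lemma 4.1

Let $\mathcal A$ be the Hellinger affinity between the laws of the observations under $\sigma_o\sigma_{o'}=1$ and under $\sigma_o\sigma_{o'}=-1$. By Le Cam's inequality, every guess errs with probability at least $\mathcal A^2/4$.

Replace the observations, one at a time, by erasure observations. An erasure observation reveals $\sigma_v\sigma_{v'}$ with probability $4\delta^2$ and reveals nothing otherwise. We claim that no replacement increases the affinity.

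To see this, condition on all the other current observations. Let $x,x'\in[-1,1]$ be the conditional means of $\sigma_v\sigma_{v'}$ under the two hypotheses. The conditional affinity of the original observation is
$$1-\frac12\int\big(\sqrt{1+x\chi}-\sqrt{1+x'\chi}\big)^2d\nu\ge1-\frac{\delta^2(x-x')^2}4,$$
because both radicands are at least $1/2$. That of the erasure observation is
$$1-\delta^2\sum_\pm\big(\sqrt{1\pm x}-\sqrt{1\pm x'}\big)^2\le1-\frac{\delta^2(x-x')^2}4,$$
because all radicands are at most $2$. Integrating against the geometric mean of the two laws of the other observations proves the claim.

After all replacements, suppose the revealed edges do not connect $o$ to $o'$. Flipping every sign in the component of $o$ then preserves the observations and reverses $\sigma_o\sigma_{o'}$. The two conditional laws coincide in this case, so $\mathcal A\ge1-\wp$. ∎

## Appendix C. Proof of Lemma 4.2

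**Uniform bounds.** At each point, $\Delta$ is a sum of $P$ independent centred terms bounded by $C\rho$. Its Lipschitz constant is at most $N^C$, and in (S) it is periodic in $y$. Hoeffding's inequality on a net of $N^C$ points, together with (4.1), gives
$$\|\Delta\|_\infty\le C\rho\sqrt P\,L^{3/4}\le h^\alpha\tag{C.1}$$
outside an event of probability $N^C\exp(-cL^{3/2})$.

**Model (S).** The functions $f_0(y)\cos(\omega_l\cdot y)$ have integral zero, so $p=1$. Their Fourier supports are disjoint. Hence the $L_2$-valued $C^\alpha$ norm of $f_0\Delta$ is at most $C\rho\sqrt Ph^{-\alpha}$, and its $H^\beta$ norm is at most $C\rho\sqrt PP^{\beta/d}$. Both tend to zero by (4.1), so Assumption 2.1 holds on the event (C.1).

For $|\eta-\omega_l|\le1$, the kernel of $K$ is
$$\tfrac\rho2\,\varphi_0(\eta-\omega_l)\sum_{j=1}^\tau u_{l,j-1}(z)\,u_{l,j}(z').$$
The functions $u_{l,1},\dots,u_{l,\tau}$ are orthonormal. So the sum, viewed as an operator, sends $1$ to $\sigma_{o'}^lu_{l,\tau-1}$ and sends $u_{l,j}$ to $u_{l,j-1}$. Therefore
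$$G(\eta)=\int K^\tau1\,dz=\epsilon_l\big(\tfrac\rho2\varphi_0(\eta-\omega_l)\big)^\tau.$$
This proves (4.5), with $\Gamma_l'=0$ and $\Gamma_l=2^{-\tau}\int|\varphi_0|^{2\tau}$.

**Model (M).** Here $P\le\sqrt N$, so $h|\omega_l|\to0$ and $|\omega_l|\to\infty$, uniformly in $l$. The argument for (C.1) bounds the derivatives of $\Delta$ of order $j\le\lceil\alpha\rceil$ by $CL^{-1/4}h^{\alpha-j}$, with the same exceptional probability. Interpolation gives $\|\Delta\|_{C^\alpha}\le CL^{-1/4}$, so Assumption 2.1 holds.

We have
$$\Lambda_l(g)=\int_{[0,1]^{d\tau}}\exp\big(\mathrm i\omega_l\cdot(y_1+\dots+y_\tau)\big)\prod_{t=1}^{q}\big(1+\Delta(y_t,y_{t+1})\big)\,dy,$$
and we use this formula to define $\Lambda_l(g)$ for all values of the signs. We compute its mean and variance over the cube signs, keeping all the signs $\sigma^{l'}_o,\sigma^{l'}_{o'}$ fixed.

Expand the product using (4.3). In a given monomial, let $n_t$ count the factors of type $u_{l,t}\otimes v_{l,t+1}$. For $1<t<\tau$, flipping all $\sigma_Q^l$ with $Q\subset I_t$ multiplies the monomial by $(-1)^{n_{t-1}+n_t}$. Its mean therefore vanishes unless $n_1,\dots,n_q$ all have the same parity.

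If they are all even, the monomial does not depend on $\sigma_o^l$ or $\sigma_{o'}^l$. Let $\Gamma_l'$ be the total mean of these monomials. If they are all odd, they all equal $1$, because there are only $q$ factors. Since the $I_t$ are disjoint, the factors must then occur in the order $1,\dots,q$. This monomial equals $\epsilon_l\rho^q\Gamma_l$, where
$$\Gamma_l=\prod_{t\in\{1,\tau\}}\Big(\int\phi_{l,t}(y)\exp(\mathrm i\omega_l\cdot y)\,dy\Big)\prod_{t=2}^{\tau-1}\Big(\sum_{Q\subset I_t}\cos(\omega_l\cdot x_Q)\int\psi_Q^2(y)\exp(\mathrm i\omega_l\cdot y)\,dy\Big).$$
By the Riemann–Lebesgue lemma, each end factor tends to $\frac12\int\phi$ in modulus. Each middle factor equals
$$\int_{I_t}\cos(\omega_l\cdot y)\exp(\mathrm i\omega_l\cdot y)\,dy+O(h|\omega_l|),$$
which tends to $|I_t|/2$. Hence $|\Gamma_l|\ge c$.

For the variance, resample all $P$ signs of one cube $Q$. The integrand changes only where some $y_t$ lies in $Q$, which is a set of measure at most $\tau h^d$. If (C.1) holds before and after resampling, $\Lambda_l(g)$ changes by at most $Ch^{d+\alpha}$. In all cases it changes by at most $N^C$. The Efron–Stein inequality therefore gives
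$$\mathbb E|\Lambda_l(g)-\Gamma_l'-\epsilon_l\rho^q\Gamma_l|^2\le Ch^{d+2\alpha}+N^C\exp(-cL^{3/2})=O(N^{-1-2\alpha/d}).$$
This is $o(\rho^{2q})$, since $\rho^{2q}=N^{-1}L^{-2q}$. Chebyshev's inequality proves (4.5). ∎
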